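# Exact Minimax Risk for the Covariate-Adjusted Mean of a Gaussian Functional Time Series, from Sparse to Dense Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the mean of a stationary series of $T$ random functions, each observed at $n$ noisy random points together with a scalar covariate. Liebl (2016) showed that optimally tuned local linear smoothing has integrated error of order $(Tn)^{-2/3}+T^{-4/5}$. We determine the minimax integrated risk over Sobolev balls of any integer orders, with its exact constant. The result holds for every sequence $n$, including bounded $n$ and the critical order $T^{1/5}$. The risk is governed by two interpolation errors: that of one observation given all other observations, and that of one function given all other functions. Serial correlation is asymptotically irrelevant for local linear smoothing, but it strictly lowers the second error. One data-driven estimator attains the constant in all regimes.

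We assume designs that are iid over time with a positive Lipschitz density on the unit square. We also assume summable autocovariances, a moment bound on the paths, and positive noise variance and interpolation errors. The lower bound further requires Gaussian data, a smooth covariance function and a regularity condition on the serial correlations.

**Keywords:** functional time series, covariate adjustment, Pinsker constant, adaptive estimation, bandwidth selection

## 1 Introduction

Hourly electricity prices depend on hourly demand through a price curve that changes from day to day and reacts to the temperature. For data of this kind, Liebl (2016) uses the model

$$Y_{it}=\mu(X_{it},Z_t)+P_t(X_{it},Z_t)+\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1}$$

where $Z_t$ is the covariate of day $t$, $P_t$ is a centered random function, and $\epsilon_{it}$ is a measurement error.

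Covariate-adjusted functional data go back to Cardot (2007) for complete curves and to Jiang and Wang (2010) for sparse samples. Liebl (2016, Theorem 3.3) connects the two cases; see also Liebl (2019). For $n\asymp T^\theta$, the best asymptotic mean integrated squared error (AMISE) of the local linear estimator of $\mu$ has order $(Tn)^{-2/3}$ if $\theta\le1/5$ and $T^{-4/5}$ otherwise. This result concerns one estimator, and its bandwidths depend on the regime and on unknown functionals. At $\theta=1/5$ only the order is obtained.

Without a covariate, optimal rates for the mean are well understood (Cai and Yuan, 2011; Patilea and Saidi, 2026), as are the regimes of local linear smoothing (Zhang and Wang, 2016). Kassi and Patilea (2025) give an upper bound with explicit constants, which involve the marginal variance of an observation. Exact minimax constants go back to Pinsker (1980), and for scalar regression to Nussbaum (1985) and Efromovich and Pinsker (1996). It is also known that correlation can reduce the variance of a smoother. Wang (2003) shows this for independent clusters of fixed size, and Xiao et al. (2003) and Linton and Mammen (2008) for scalar time series. Our construction builds on these ideas. We know of no exact minimax result for model (1), even for independent days.

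We sharpen the mean part of Liebl's theorem in three ways.

1. Under the assumptions of Section 2.1, the order bound becomes an asymptotic equality for the minimax risk over all estimators. One formula covers every sequence $n\ge1$. Its lower bound is for Gaussian data.
2. The marginal variances in Liebl's expansion are replaced by interpolation variances. In the dense regime the gain is strict whenever the functions are serially correlated, and it can be an arbitrarily large factor.
3. The constant is attained without knowing the regime, the smoothness, the design density or any covariance. At each fixed twice continuously differentiable $\mu$, the same estimator has risk $o\{(Tn)^{-2/3}+T^{-4/5}\}$.

We do not treat the estimation of the covariance function.

Section 2 sets out the assumptions and the estimator, and Section 3 states the results. Section 4 works out an example and Section 5 concludes. The proofs are in the supplement.

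## 2 Model and assumptions

We consider (1) with $(X_{it},Z_t)\in[0,1]^2$, and all variables are defined for $t\in\mathbb Z$. Write

$$\gamma_u\{(x,z),(x',z')\}=\mathbb E\,P_t(x,z)P_{t+u}(x',z'),\qquad \gamma(x,x',z)=\gamma_0\{(x,z),(x',z)\}.$$

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on the interval or the square, unless another Hilbert space is named. The risk is $\operatorname{MISE}(\tilde\mu)=\mathbb E\|\tilde\mu-\mu\|^2$. Liebl weights the loss by the design density, which changes constants but not orders.

For integers $\alpha,\beta\ge1$ and constants $L_X,L_Z,B>0$, let

$$\mathcal M=\{\mu:\ \|\mu\|_\infty\le B,\ \mathcal E(\mu)\le1\},\qquad \mathcal E(\mu)=\frac{\|\partial_x^\alpha\mu\|^2}{L_X}+\frac{\|\partial_z^\beta\mu\|^2}{L_Z}.$$

Derivatives are weak, and no boundary conditions are imposed.

### 2.1 Assumptions

**A-AS** (Asymptotic scenario) $T\to\infty$, and $n=n(T)\ge1$ is arbitrary. The design density and the laws of $(P_t)$ and $\epsilon_{it}$ are fixed.

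**A-RD** (Random design) The daily designs $(Z_t,X_{1t},\dots,X_{nt})$ are iid. Given $Z_t$, the $X_{it}$ are iid. The density $f$ of $(X_{it},Z_t)$ is positive and Lipschitz on $[0,1]^2$. We write $f_Z$ and $f(x|z)$ for its marginal and conditional densities.

**A-ER** (Errors) The series $(P_t)$ is centered and weakly stationary, with continuous paths. It satisfies $\sup_t\mathbb E\|P_t\|_\infty^2<\infty$ and $\sum_u\|\gamma_u\|_\infty<\infty$. The $\epsilon_{it}$ are iid with mean zero and variance $\sigma^2\in(0,\infty)$. Designs, functions and measurement errors are mutually independent.

**A-LB** (Lower bound only)

(i) The process $(P_t)$ and the errors $\epsilon_{it}$ are Gaussian.

(ii) The function $\gamma(x,x',z)$ has continuous derivatives up to order $\alpha$ in $x$ and up to order $\beta$ in $z$.

(iii) Let $\mathcal H_t$ be the closed linear span of the variables $P_t(x,z)$. There are $c>0$ and a summable sequence $(\rho_u)$ such that, for all finite families $\xi_t\in\mathcal H_t$,

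$$|\mathbb E\xi_s\xi_t|\le\rho_{|s-t|}(\mathbb E\xi_s^2\,\mathbb E\xi_t^2)^{1/2},\qquad \mathbb E\Big(\sum_t\xi_t\Big)^2\ge c\sum_t\mathbb E\xi_t^2 .$$

*Remark.* The square domain and the iid designs follow Liebl (2019), whereas Liebl (2016) lets the domain vary with $z$. Summability of the autocovariances is weaker than the geometric decay assumed in Liebl (2016). The condition on the paths is additional. For $\alpha=\beta=2$, A-LB(ii) follows from Liebl's smoothness assumption. A-LB(iii) holds for independent functions and for the autoregressions of Section 4.

### 2.2 Two variance constants

Let $W_{it}=P_t(X_{it},Z_t)+\epsilon_{it}$ and $U_t=P_t(\cdot,Z_t)$. Define

$$Q_1(n)=\inf_V\ \mathbb E\frac{V^2}{f(X_{10},Z_0)^2}.\tag{2}$$

Here $V$ ranges over finite sums $\sum_u\sum_{i\le n}b_{iu}W_{iu}$ whose coefficients are bounded functions of the design, with $\mathbb E(b_{10}\mid X_{10},Z_0)=1$.

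Let $\mathcal N$ be the closed linear span of the variables $b\,U_u(y)$, for $u\in\mathbb Z$ and $y\in[0,1]$. Here $b$ is a bounded function of $\mathbf Z=(Z_t)$, and $\mathbb E(b\mid Z_0)=0$ is required if $u=0$. Define

$$Q_2=\int_0^1\inf_{N\in\mathcal N}\mathbb E\frac{\{U_0(x)-N\}^2}{f_Z(Z_0)^2}\,dx.\tag{3}$$

Thus $Q_1(n)$ measures what is left of one observation after interpolation from all the others, and $Q_2$ does the same for one function. Both allow the target to be reweighted according to the surrounding design.

### 2.3 Filtered series estimators

**Basis.** As in spline smoothing (Speckman, 1985), let $(\phi_j)_{j\ge1}$ be an orthonormal basis of $L^2[0,1]$ with

$$\|g^{(\alpha)}\|^2=\sum_j\omega_j^{2\alpha}\langle g,\phi_j\rangle^2,\qquad 0\le\omega_1\le\omega_2\le\cdots,$$

for all $g\in H^\alpha[0,1]$. Define $(\psi_k,\omega_k')$ in the same way for $\beta$. Put $\varphi_{jk}=\phi_j\otimes\psi_k$ and $\mu_{jk}=\langle\mu,\varphi_{jk}\rangle$.

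Bandwidths $h_X,h_Z$ give weights $w_{jk}=w(h_X\omega_j,h_Z\omega_k')$. The profile $w$ is either the indicator of $[0,1]^2$ or Pinsker's profile

$$w=(1-a)_+,\qquad a(y_1,y_2)=(y_1^{2\alpha}+y_2^{2\beta})^{1/2}.$$

Its constants are $\kappa_1=\pi^{-2}\int_{\mathbb R_+^2}w^2$ and $\kappa_2=\pi^{-1}\int_0^\infty w(0,y)^2dy$.

**Blocks.** Put $\ell=\lceil\log T\rceil$. Divide the days into consecutive blocks $\mathcal T_0,\dots,\mathcal T_5$. Each has $T_0=\lfloor T/\ell\rfloor$ days, except $\mathcal T_4$, which takes the rest.

Let $\hat f$ be the histogram of $(X_{1t},Z_t)$, $t\in\mathcal T_0$, with $\lceil T^{1/5}\rceil^2$ square bins. If a bin is empty, set $\hat f=1$. Expectation over designs generated from $\hat f$ is denoted by $\hat{\mathbb E}$.

**Filters.** A filter $F$ consists of integers $m\ge0$ and $n_0\ge1$ and two families of polynomials with rational coefficients. It acts on an array $r=(r_{it})$ in two ways.

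The first family $(b_{iu})$ has arguments $(Z_t,X_{i't})$, $|t|\le m$, $i'\le n_0$. Replace $b_{10}$ by $b_{10}-\hat{\mathbb E}(b_{10}\mid X_{10},Z_0)$, and set

$$r^F_{10}=r_{10}-\sum_{|u|\le m}\sum_{i\le n_0}b_{iu}r_{iu}.$$

Divide the first $n'=n_0\lfloor n/n_0\rfloor$ indices into groups of size $n_0$, using the same groups on all days. Define $r^F_{it}$ by the same rule, centered at day $t$ and applied to the group of $i$, relabeled so that $i$ comes first.

The second family $(b_{jlu})$ has arguments $Z_{-m},\dots,Z_m$. Replace $b_{jl0}$ by $b_{jl0}-\hat{\mathbb E}(b_{jl0}\mid Z_0)$, and set

$$c_{jt}=\frac1n\sum_{i\le n}\frac{\phi_j(X_{it})r_{it}}{\hat f(X_{it}|Z_t)},\qquad c^F_{j0}=c_{j0}-\mathbb 1_{[j\le m]}\sum_{|u|\le m}\sum_{l\le m}b_{jlu}c_{lu}.$$

A time shift defines $c^F_{jt}$. The *trivial filter* has $m=0$, $n_0=1$ and zero polynomials.

**Candidates.** Define

$$S_{jkt}(r)=\begin{cases}\dfrac1{n'}\displaystyle\sum_{i\le n'}\dfrac{\varphi_{jk}(X_{it},Z_t)\,r^F_{it}}{\hat f(X_{it},Z_t)},& j>\ell,\\[3mm] \psi_k(Z_t)\,c^F_{jt}/\hat f_Z(Z_t),& j\le\ell<k,\\[1mm] \psi_k(Z_t)\,c_{jt}/\hat f_Z(Z_t),& j,k\le\ell.\end{cases}$$

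For a given block, let $\bar S_{jk}$ be the average over the $T'$ days $t$ for which $t\pm m$ lie in the block. The update of a function $g$ is

$$g^+=\sum_{j,k}w_{jk}\big\{\langle g,\varphi_{jk}\rangle+\bar S_{jk}(Y-g)\big\}\varphi_{jk},\tag{4}$$

where $(Y-g)_{it}=Y_{it}-g(X_{it},Z_t)$.

Starting from zero, update on $\mathcal T_1,\mathcal T_2,\mathcal T_3$ with the trivial filter, and then on $\mathcal T_4$ with $F$. Truncate the result to $[-\ell,\ell]$ and call it $\hat\mu_{F,h}$.

**Selection.** Fix an enumeration of the countably many tuples $(\alpha,\beta,w,F)$, beginning with a trivial filter. Take the first $\ell$ tuples, and omit those with $n_0>n$ or $T'=0$. Combine them with all bandwidths in $[1/T,1]$ that are integer powers of $1+1/\ell$. This gives $O(\ell^5)$ candidates.

Our estimator $\hat\mu$ is the candidate $g$ that minimizes

$$C(g)=\frac1{T_0}\sum_{t\in\mathcal T_5}\frac{\{Y_{1t}-g(X_{1t},Z_t)\}^2}{\hat f(X_{1t},Z_t)}.$$

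This is a weighted form of hold-out selection (see Wegkamp, 2003).

## 3 Main Results

Assumptions A-AS, A-RD and A-ER apply throughout. For a filter $F$, let

$$q_1(F)=\mathbb E\frac{(W^F_{10})^2}{f(X_{10},Z_0)^2},\qquad q_2(F)=\sum_j\mathbb E\frac{(c^F_{j0})^2}{f_Z(Z_0)^2}.$$

Both are computed with $f$ in place of $\hat f$, and the second with $c_{lu}=\langle\phi_l,U_u\rangle$. Put $v=(Tnh_Xh_Z)^{-1}+(Th_Z)^{-1}$.

**Theorem 3.1** *Fix $(\alpha,\beta,w,F)$. Suppose that $n=n_0$ or $n\to\infty$, and that $h_X,h_Z,v=O(T^{-c})$ for some $c>0$. Then, uniformly over $\|\mu\|_\infty\le B$,*

$$\operatorname{MISE}(\hat\mu_{F,h})\le\{1+o(1)\}\sum_{j,k}(1-w_{jk})^2\mu_{jk}^2+\frac{\kappa_1q_1(F)}{Tnh_Xh_Z}+\frac{\kappa_2q_2(F)}{Th_Z}+o(v).$$

*For each $n_0$ and $\varepsilon>0$, some filter has $q_1(F)\le Q_1(n_0)+\varepsilon$ and $q_2(F)\le Q_2+\varepsilon$.*

The filter therefore changes the two variance constants at no first-order cost in bias.

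With $\kappa_1,\kappa_2$ taken from Pinsker's profile, define

$$\mathcal R=\min_{\lambda>0}\left\{\lambda+\frac{\kappa_1Q_1(n)}{Tnh_Xh_Z}+\frac{\kappa_2Q_2}{Th_Z}\right\},\qquad\text{where } L_Xh_X^{2\alpha}=L_Zh_Z^{2\beta}=\lambda.\tag{5}$$

**Theorem 3.2** *Suppose that $Q_2>0$, and fix any $\alpha,\beta,L_X,L_Z,B$.*

*(i) The estimator $\hat\mu$, which depends on none of these quantities, satisfies*

$$\sup_{\mu\in\mathcal M}\operatorname{MISE}(\hat\mu)\le\{1+o(1)\}\mathcal R.$$

*(ii) If A-LB also holds, then*

$$\inf_{\tilde\mu}\sup_{\mu\in\mathcal M}\operatorname{MISE}(\tilde\mu)=\{1+o(1)\}\mathcal R.$$

*The infimum is over all estimators, including those that know $f$, $\sigma$ and the law of $(P_t)$.*

### 3.1 Sparse, critical and dense sampling

Take $\alpha=\beta=2$ and $L_X=L_Z=L$. Then $\kappa_1=\Gamma(5/4)^2/\{3\pi^2\Gamma(3/2)\}$ and $\kappa_2=8/(15\pi)$. Up to a factor $1+o(1)$,

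$$\mathcal R=\begin{cases}3L^{1/3}\left(\dfrac{\kappa_1Q_1(n)}{2Tn}\right)^{2/3},& nT^{-1/5}\to0,\\[3mm] T^{-4/5}\displaystyle\min_{y>0}\left\{Ly^4+\frac{\kappa_1Q_1(\infty)}{\vartheta y^2}+\frac{\kappa_2Q_2}{y}\right\},& nT^{-1/5}\to\vartheta\in(0,\infty),\\[3mm] 5L^{1/5}\left(\dfrac{\kappa_2Q_2}{4T}\right)^{4/5},& nT^{-1/5}\to\infty,\end{cases}$$

where $Q_1(\infty)=\sigma^2\iint1/f$. The middle line settles the critical case.

For $\alpha=\beta$, the bandwidths in (5) have the same ratio in every regime. Liebl's anti-proportional rule addresses a second-order term at a fixed $\mu$. No such switch is needed to attain the minimax constant.

### 3.2 Discussion of the variance constants

Integrate the leading variance terms of Liebl (2016, Theorem 3.1) over the square. Apart from kernel factors, their constants are

$$\bar Q_1=\iint\frac{\gamma(x,x,z)+\sigma^2}{f(x,z)}\,dx\,dz,\qquad \bar Q_2=\iint\frac{\gamma(x,x,z)}{f_Z(z)}\,dx\,dz.$$

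**Proposition 3.3**

*(i) $Q_1(n)\le\bar Q_1$, strictly if $n\ge2$ and $\gamma\not\equiv0$. Moreover, $Q_1(n)\downarrow Q_1(\infty)$.*

*(ii) $Q_2\le\bar Q_2$, with equality if and only if $\gamma_u\equiv0$ for all $u\ne0$.*

*(iii) Under A-LB(iii), $Q_2\ge c\,\bar Q_2$. In that case $Q_2>0$ unless $\gamma\equiv0$.*

Localizing in $z$ separates neighboring days, so their correlation drops out of the leading variance of a local linear smoother. The same separation makes those days useful. They predict the error of day $t$, while their own covariates usually lie outside the smoothing window.

### 3.3 Rates at a fixed mean function

**Corollary 3.4** *Let $\mu$ be fixed and bounded, with $\partial_x^2\mu,\partial_z^2\mu\in L^2$. For every sequence $n$,*

$$\operatorname{MISE}(\hat\mu)=o\{(Tn)^{-2/3}+T^{-4/5}\}.$$

This is an instance of the superefficiency described by Brown, Low and Zhao (1997). Under the conditions of Theorem 3.2(ii), it cannot be uniform over $\mathcal M$.

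## 4 Example

Let $P_t(x,z)=\sum_{l\le d}\xi_{tl}\chi_l(x,z)$. Assume that the $\chi_l$ are smooth and that $\chi_1(\cdot,z),\dots,\chi_d(\cdot,z)$ are linearly independent for almost every $z$. Let the scores be independent stationary Gaussian AR(1) series with unit variances and coefficients $r_l\in(-1,1)$. Then A-LB holds, with $\rho_u=\max_l|r_l|^u$ and $c=\min_l(1-|r_l|)/(1+|r_l|)$.

Consider

$$V(x)=\sum_l\chi_l(x,Z_0)\Big\{\xi_{0l}-\frac{r_l}{1+r_l^2}(\xi_{-1,l}+\xi_{1l})\Big\}.$$

The scores can be recovered linearly from the functions, so $U_0(x)-V(x)\in\mathcal N$. Given $\mathbf Z$, the variable $V(x)$ is uncorrelated with $U_u$ for $u\neq0$, and its covariance with $U_0$ depends only on $Z_0$. Hence $V(x)$ is the residual in (3), and

$$Q_2=\sum_l\frac{1-r_l^2}{1+r_l^2}\iint\frac{\chi_l^2}{f_Z}.$$

In the dense case of Section 3.1, the minimax risk is about $0.399\,L^{1/5}(Q_2/T)^{4/5}$. For comparison, take a mean that depends only on $z$, with $\|\partial_z^2\mu\|^2=L$. The optimal local linear AMISE with the Epanechnikov kernel is then about $0.436\,L^{1/5}(\bar Q_2/T)^{4/5}$. If all $r_l=0.9$, the ratio of the two is about $0.15$. It tends to zero as all $r_l\to1$.

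## 5 Conclusion

Under the stated assumptions, formula (5) gives the exact asymptotic minimax risk for the covariate-adjusted mean at every sampling frequency. Correlation within and between functions enters through two interpolation errors, and neither has to be known. The estimator is designed to attain the limit, and we make no claim about its finite-sample behavior. The corresponding problem for the covariance function is not resolved here.

## References

Brown, L. D., M. G. Low, and L. H. Zhao (1997). Superefficiency in nonparametric function estimation. *Ann. Statist. 25*, 2607–2625.

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist. 39*, 2330–2355.

Cardot, H. (2007). Conditional functional principal components analysis. *Scand. J. Statist. 34*, 317–335.

Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. *Math. Comp. 43*, 491–499.

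Efromovich, S. and M. Pinsker (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica 6*, 925–942.

Jiang, C.-R. and J.-L. Wang (2010). Covariate adjusted functional principal components analysis for longitudinal data. *Ann. Statist. 38*, 1194–1226.

Kassi, O. and V. Patilea (2025). Optimal inference for the mean of random functions. arXiv:2504.11025.

Liebl, D. (2016). Anti-proportional bandwidth selection for smoothing (non-)sparse functional data with covariate adjustments. Preprint, June 24.

Liebl, D. (2019). Inference for sparse and dense functional data with covariate adjustments. *J. Multivariate Anal. 170*, 315–335. arXiv:1601.07780.

Linton, O. and E. Mammen (2008). Nonparametric transformation to white noise. *J. Econometrics 142*, 241–264.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist. 13*, 984–997.

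Patilea, V. and M. Saidi (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm. 16*, 120–133.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist. 13*, 970–983.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika 90*, 43–52.

Wegkamp, M. (2003). Model selection in nonparametric regression. *Ann. Statist. 31*, 252–273.

Xiao, Z., O. Linton, R. J. Carroll, and E. Mammen (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *J. Amer. Statist. Assoc. 98*, 980–992.

Zhang, X. and J.-L. Wang (2016). From sparse to dense functional data and beyond. *Ann. Statist. 44*, 2281–2321.

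---

# Supplement: Proofs

**Outline.** Section S.1 proves Theorem 3.1, and Section S.2 proves Proposition 3.3. Section S.3 treats the selected estimator, and Section S.4 the lower bound.

We write $J=1/h_X$ and $K=1/h_Z$. Constants do not depend on $T$, $n$ or $\mu$.

## S.1 Proof of Theorem 3.1

**Lemma S.1** *We have $\omega_j=\pi j+O(1)$ and $\sup_j\|\phi_j\|_\infty<\infty$. Also, $\int b\phi_j^2\to\int b$ for every $b\in L^1$.*

*Proof.* The periodic functions have codimension $\alpha$ in $H^\alpha[0,1]$, and their frequencies are $0,2\pi,2\pi,4\pi,\dots$. The min–max principle gives the first claim.

An eigenfunction with frequency $\omega>0$ solves $(-1)^\alpha\phi^{(2\alpha)}=\omega^{2\alpha}\phi$, with $\phi^{(r)}(0)=\phi^{(r)}(1)=0$ for $\alpha\le r<2\alpha$. Hence

$$\phi(x)=A\cos(\omega x+\tau)+\sum_\zeta\{A_\zeta e^{\omega\zeta x}+A'_\zeta e^{\omega\zeta(1-x)}\},$$

where $\zeta$ runs over the $\alpha-1$ roots of $\zeta^{2\alpha}=(-1)^\alpha$ with negative real part.

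The boundary conditions contain invertible Vandermonde systems for $(A_\zeta)$ and $(A'_\zeta)$, coupled only by exponentially small terms. These coefficients are therefore $O(|A|)$ for large $\omega$. Normalization gives $A^2\to2$, and the Riemann–Lebesgue lemma completes the proof. ∎

By density of tensor products, $\iint b\varphi_{jk}^2\to\iint b$ as $j,k\to\infty$, for $b\in L^1$. Riemann sums give $\sum w_{jk}^2\sim\kappa_1JK$ and $\sum_kw(0,h_Z\omega_k')^2\sim\kappa_2K$. Only $O(J)$ values of $j$ and $O(K)$ values of $k$ carry weight.

For a kernel $H$ and $N$ orthonormal functions $e_\nu$, Bessel's inequality gives

$$\sum_\nu|\langle e_\nu\otimes e_\nu,H\rangle|\le\sqrt N\,\|H\|.\tag{6}$$

Put $\eta=T^{-1/5}$ and $\varrho=f/\hat f$. By the Lipschitz condition and Bernstein's inequality, $\|\varrho-1\|_\infty\le C\eta$ outside an event of probability $O(T^{-2})$. Because the candidates are truncated, that event contributes $O(\ell^2T^{-2})$ to any risk.

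The histogram is independent of $(P_t)$ and of all later blocks. In this section and in Section S.3 we therefore treat $\hat f$ as fixed, with $\|\varrho-1\|_\infty\le C\eta$. The centered filter coefficients are then uniformly within $O(\eta)$ of their versions under $f$.

**Lemma S.2** *On each block, $\mathbb E\bar S_{jk}(W)=0$ and*

$$T'\sum_{j,k}w_{jk}^2\,\mathbb E\bar S_{jk}(W)^2\le\{\kappa_1q_1+o(1)\}\frac{JK}{n'}+\{\kappa_2q_2+o(1)\}K.$$

*Proof.* Given the design, $W$ is centered and $\bar S_{jk}$ is linear. This gives the first claim.

Given the design, the covariances of filtered errors on days $s$ and $t$ are bounded by a fixed summable sequence in $|s-t|$. This holds because the filters have bounded coefficients and finite range.

Let $\mathcal G$ be generated by $\mathbf Z$ and $(P_t)$. We split each second moment into the expected variance given $\mathcal G$ and the second moment of the mean given $\mathcal G$.

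*(a) Conditional variance, $j>\ell$.* Given $\mathcal G$, the $n'/n_0$ groups are iid. The expected conditional variance is thus at most $n_0/n'$ times the second moment of the statistic formed from one group. Expand that second moment over pairs of observations.

- Identical observations contribute $(T'n_0)^{-1}\mathbb E\{\varphi_{jk}^2(W^F_{10})^2/\hat f^2\}$. The expectation is bounded and tends to $q_1$ as $j,k,T\to\infty$.
- For distinct observations on one day, apply (6) in $x$ for each $z$. Their total over $j,k$ is $O(K\sqrt J/T')$.
- For different days, apply (6) on the square and sum over the lags. Their total is $O(\sqrt{JK}/T')$.

The weighted sum for (a) is therefore at most $\{\kappa_1q_1+o(1)\}JK/(T'n')$.

*(b) Conditional mean, $j>\ell$.* This mean is $T'^{-1}\sum_t\psi_k(Z_t)\langle\phi_j,\tilde U_t\rangle$, where

$$\tilde U_t(x)=\mathbb E(W^F_{1t}\mid X_{1t}=x,\mathcal G)\,\frac{f(x|Z_t)}{\hat f(x,Z_t)}.$$

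In root mean square, $\tilde U_t$ is within $O(\eta)$ of an $L^2$-valued variable that does not depend on $T$. Hence $\mathbb E\sum_{j>\ell}\langle\phi_j,\tilde U_t\rangle^2=o(1)$, uniformly in $t$ by stationarity.

Now condition on $(P_t)$ alone. The summands are $2m$-dependent, so the expected variances of the averages total $o(K/T')$. Their means are the Fourier coefficients of $\sum_{|u|\le m}A_u\bar P_u$. Here $\bar P_u=T'^{-1}\sum_tP_{t+u}$, and the $A_u$ are uniformly bounded linear operators on $L^2([0,1]^2)$. Since $\mathbb E\|\bar P_u\|^2=O(1/T')$, the total for (b) is $o(K/T')$.

*(c) Conditional variance, $j\le\ell$.* Given $\mathcal G$, the $c_{jt}$ are independent across days, with expected variances $O(1/n)$. The total is $O\{\ell K/(T'n)\}=o\{JK/(T'n)\}$.

*(d) Conditional mean, $j\le\ell$.* Taking this mean replaces $c_{lt}$ by $\langle\phi_l,\varrho_tU_t\rangle$, where $\varrho_t=f(\cdot|Z_t)/\hat f(\cdot|Z_t)=1+O(\eta)$. Expand over pairs of days.

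By (6) in $z$, different days contribute $O(\ell\sqrt K/T')=o(K/T')$. By Bessel's inequality, equal days with $k\le\ell$ contribute $O(\ell/T')$.

For equal days with $k>\ell$, use $w_{jk}\le w(0,h_Z\omega_k')$. With the replacement above, Lemma S.1 gives

$$\sum_j\mathbb E\{\psi_k(Z_0)^2(c^F_{j0})^2/\hat f_Z(Z_0)^2\}\le q_2+o(1).$$

The total for (d) is at most $\{\kappa_2q_2+o(1)\}K/T'$. ∎

**Lemma S.3** *Let $\Delta\in L^2$ be nonrandom, and identify it with the array $\Delta(X_{it},Z_t)$. Then*

$$\sum_{j,k}w_{jk}^2\,\mathbb E\{\bar S_{jk}(\Delta)-\langle\Delta,\varphi_{jk}\rangle\}^2\le C\Big(\ell^{-2}+\frac{T}{T'}v\Big)\|\Delta\|^2.$$

*For the trivial filter, $\ell^{-2}$ can be replaced by $\eta^2$.*

*Proof.* Fix $k$ and condition on $\mathbf Z$. Each $S_{jkt}(\Delta)$ has expected conditional variance $O(\|\Delta\|^2/n)$. By Bessel's inequality, the squared conditional means have an expected sum over $j$ of order $\|\Delta\|^2$. The summands are $2m$-dependent in $t$. The variances of the $\bar S_{jk}(\Delta)$ therefore total at most $CK(1+J/n)\|\Delta\|^2/T'$.

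It remains to bound the expectations. The unfiltered term has mean $\langle\varrho\Delta,\varphi_{jk}\rangle$, which gives a total squared error $O(\eta^2\|\Delta\|^2)$. The terms containing $b_{10}$ or $b_{jl0}$ obey the same bound, because the relevant conditional means of these coefficients are $O(\eta)$.

For $j>\ell$, the remaining terms have mean $\langle\varrho p,\varphi_{jk}\rangle$ with $p(x,z)=\sum_{r\le C}x^rp_r(z)$ and $\|p_r\|\le C\|\Delta\|$. Indeed, the coefficients are polynomials, and given $Z_0$ the variable $X_{10}$ is independent of the rest of the design. Polynomials belong to $H^\alpha$, so $\sum_{j>\ell}\langle x^r,\phi_j\rangle^2=O(\ell^{-2})$. The total is $O\{(\ell^{-2}+\eta^2)\|\Delta\|^2\}$.

For $j\le m$ and $k>\ell$, the remaining terms have $u\ne0$. Their mean given $Z_0=z$ is a polynomial in $z$ of bounded degree, with coefficients $O(\|\Delta\|)$. The same tail bound applies in the basis $(\psi_k)$. ∎

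*Proof of the theorem.* With $\Delta=\mu-g$, the coefficients of $g^+-\mu$ in (4) are

$$(w_{jk}-1)\mu_{jk}+w_{jk}\bar S_{jk}(W)+w_{jk}\{\bar S_{jk}(\Delta)-\langle\Delta,\varphi_{jk}\rangle\}.\tag{7}$$

The last term involves the current block only through its design, which is independent of $g$. Lemma S.3 thus applies conditionally on $g$, despite the serial dependence.

Let $\mathsf b=\sum(1-w_{jk})^2\mu_{jk}^2$, and let $M_r$ be the risk after $r$ updates. We have $M_0\le B^2$ and $\ell v\to0$. For $r=0,1,2$, Lemmas S.2 and S.3 give

$$M_{r+1}\le C(\mathsf b+\ell v)+C(\eta^2+\ell v)M_r.$$

These risks are bounded, and $\eta^6\le v$. Hence $M_3\le C(\mathsf b+\ell v)$.

In the fourth update $T'\sim T$. The last term of (7) has total second moment at most $C(\ell^{-2}+v)M_3=o(\mathsf b+v)$. The first term is nonrandom and the second is centered. Lemma S.2 and Minkowski's inequality now give the risk bound. Truncation can only reduce the error once $\ell\ge B$.

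For the last assertion, polynomials with rational coefficients are dense in $L^2$ of the design. Centering is a contraction in that space, and the errors have bounded variances given the design. So $q_1(F)$ can be brought arbitrarily close to $Q_1(n_0)$.

By Parseval's identity, $Q_2$ is the sum over $j$ of the squared distances from $\langle\phi_j,U_0\rangle$ to $\mathcal N$, in the weighted norm of (3). By mean-square continuity, $\mathcal N$ is also generated by the variables $b\langle\phi_l,U_u\rangle$, under the same restriction on $b$. Approximate the projections for finitely many $j$, and leave the small remaining tail unfiltered. Padding with zeros gives the two families a common $m$. ∎

## S.2 Proof of Proposition 3.3

(i) The choice $V=W_{10}$ gives $\bar Q_1$. Suppose that $n\ge2$ and $\gamma\not\equiv0$. Subtracting a small positive multiple of $\gamma(X_{10},X_{20},Z_0)W_{20}$ then strictly lowers (2).

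Monotonicity in $n$ is clear. Every admissible $V$ has variance at least $b_{10}^2\sigma^2$ given the design. Jensen's inequality therefore gives $Q_1(n)\ge Q_1(\infty)$. Conversely, take

$$V=W_{10}-\frac1{n-1}\sum_{i=2}^n\sum_{l\le d}\frac{\phi_l(X_{10})\phi_l(X_{i0})}{f(X_{i0}|Z_0)}W_{i0}.$$

As $n\to\infty$ and then $d\to\infty$, this converges in mean square to $\epsilon_{10}$.

(ii) The choice $N=0$ gives $\bar Q_2$. Equality holds exactly when every $U_0(x)$ is orthogonal to $\mathcal N$ in the weighted inner product. Orthogonality to the generators with $u=0$ always holds, because $\mathbb E(b\mid Z_0)=0$. For $u\ne0$ the coefficient $b$ is unrestricted, so orthogonality is equivalent to $\gamma_u\equiv0$.

(iii) Let $N$ be a finite sum of generators, and let $N_0$ be its part with $u=0$. By A-LB(iii),

$$\mathbb E[\{U_0(x)-N\}^2\mid\mathbf Z]\ge c\,\mathbb E[\{U_0(x)-N_0\}^2\mid\mathbf Z].$$

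Since $N_0$ is orthogonal to $U_0(x)$, the claim follows. ∎

## S.3 Proofs of Theorem 3.2(i) and Corollary 3.4

**Selection.** Let $g_*$ be a candidate with a nonrandom index, and write $\|g\|_\varrho^2=\iint\varrho g^2$. The summands of $C(g)-C(g_*)$ are

$$(g-g_*)(g+g_*-2\mu-2P_t-2\epsilon_{1t})/\hat f,$$

evaluated at $(X_{1t},Z_t)$. Condition on the earlier blocks and on the whole series $(P_t)$. The summands are then independent, with variances at most $C\|g-g_*\|_\varrho^2(\ell^2+\|P_t\|_\infty^2)$. Their average has mean

$$\|g-\mu\|_\varrho^2-\|g_*-\mu\|_\varrho^2-2\langle\varrho(g-g_*),\bar P\rangle,$$

where $\bar P$ is the average of $P_t$ over $\mathcal T_5$. Consequently,

$$C(g)-C(g_*)=\|g-\mu\|_\varrho^2-\|g_*-\mu\|_\varrho^2+\|g-g_*\|_\varrho\,\Xi_g,\qquad \mathbb E\,\Xi_g^2\le C\ell^2/T_0.$$

For $g=\hat\mu$ the left side is nonpositive. The triangle inequality then gives $\|\hat\mu-\mu\|_\varrho\le\|g_*-\mu\|_\varrho+\max_g|\Xi_g|$. There are $O(\ell^5)$ candidates, so

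$$\operatorname{MISE}(\hat\mu)^{1/2}\le\{1+o(1)\}\operatorname{MISE}(g_*)^{1/2}+C\ell^4T^{-1/2}.\tag{8}$$

**Theorem 3.2(i).** By passing to subsequences, we may assume that $n$ is constant or tends to infinity. At the minimum in (5), $\lambda\asymp v\asymp\mathcal R$. Also,

$$c\,T^{-2\beta/(2\beta+1)}\le\mathcal R\le CT^{-c'}\tag{9}$$

for some $c'>0$.

Take $n_0=n$ if $n$ is constant, and a large fixed $n_0$ otherwise. By Theorem 3.1 and Proposition 3.3(i), some fixed filter satisfies $q_1\le Q_1(n)+\varepsilon$ and $q_2\le Q_2+\varepsilon$ for large $T$. Combine it with Pinsker's profile and the grid bandwidths nearest to those in (5). This candidate is eventually on the list.

Since $1-w\le a$, its squared bias on $\mathcal M$ is at most

$$h_X^{2\alpha}\|\partial_x^\alpha\mu\|^2+h_Z^{2\beta}\|\partial_z^\beta\mu\|^2\le\{1+o(1)\}\lambda.$$

Apply Theorem 3.1, (8) and (9), and let $\varepsilon\to0$. ∎

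**Corollary 3.4.** Put $h^4=(Tn)^{-2/3}+T^{-4/5}$. Use $\alpha=\beta=2$, the indicator profile and the trivial filter. Take $h_X=h_Z\sim Ah$ for a constant $A\ge1$.

The squared bias is at most $h_X^4$ times a vanishing tail of the convergent series $\sum(\omega_j^4+\omega_k'^4)\mu_{jk}^2$. It is therefore $o(h^4)$. The variance terms are at most $Ch^4/A$. Apply (8) and let $A\to\infty$. ∎

## S.4 Proof of Theorem 3.2(ii)

Again we may assume that $n$ is constant or tends to infinity. Put $(Q_1^\circ,Q_2^\circ)=(Q_1(n),0)$ in the first case and $(Q_1(\infty),Q_2)$ in the second. Let $\lambda,h_X,h_Z$ be optimal in (5), and let $w$ be Pinsker's profile.

In this section, $a_{jk}=a(\pi jh_X,\pi kh_Z)$ and $w_{jk}=(1-a_{jk})_+$. Sums run over positive indices.

If the volume of $\{a\le y\}$ is proportional to $y^p$, direct integration gives $\int aw=(p/2)\int w^2$. This applies with $p=1/\alpha+1/\beta$ in two dimensions and with $p=1/\beta$ in one. Also, $w=w^2+aw$. The first-order condition in (5) therefore yields

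$$\lambda\sim\frac{Q_1^\circ}{Tn}\sum_{j,k}a_{jk}w_{jk}+\frac{Q_2^\circ}{T}\sum_ka_{0k}w_{0k},\qquad \mathcal R\sim\frac{Q_1^\circ}{Tn}\sum_{j,k}w_{jk}+\frac{Q_2^\circ}{T}\sum_kw_{0k}.\tag{10}$$

For constant $n$, we used here that the last term of (5) is negligible.

Fix $\delta\in(0,1)$ and let $e_j=\sqrt2\cos(\pi j\,\cdot)$. We consider means of the form

$$\mu=\frac{s(x,z)\,p_1(x,z)}{\sqrt{Tn}}+\frac{G(x,z)^\top p_2(z)}{\sqrt T},\tag{11}$$

where

$$p_1=\sum_{\delta\le a_{jk}<1}\xi_{jk}\,e_j\otimes e_k,\qquad p_2=\sum_{\delta\le a_{0k}<1}\xi_{0k}\,e_k,\qquad \xi_{jk}\in\mathbb R,\quad\xi_{0k}\in\mathbb R^d.$$

Given the design, this is a Gaussian linear model in $\xi$. Its information matrix $\mathcal J$ satisfies $\xi^\top\mathcal J\xi=\boldsymbol\mu^\top\Sigma_T^{-1}\boldsymbol\mu$. Here $\boldsymbol\mu=(\mu(X_{it},Z_t))$, and $\Sigma_T$ is the covariance matrix of the data given the design.

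**Lemma S.4** *There are $d$, $s$ and $G$, not depending on $T$, with the following properties.*

*(a) The functions $s$ and $G$ have continuous derivatives up to order $\alpha$ in $x$ and up to order $\beta$ in $z$.*

*(b) $(1-\delta)Q_1^\circ\le\|s\|^2\le Q_1^\circ$ and $(1-\delta)Q_2^\circ\le\|G\|^2\le Q_2^\circ$.*

*(c) For large $T$, $\mathbb E\mathcal J\preceq\mathrm{Id}+\operatorname{diag}(E_1,E_2)$, where $E_1,E_2\succeq0$ and*

$$\|s\|_\infty^2\operatorname{tr}E_1\le\delta JK,\qquad \|G\|_\infty^2\operatorname{tr}E_2\le\delta K.$$

*Proof.* It suffices to obtain the lower bounds in (b), because scaling $s$ and $G$ down preserves (c).

*A band approximation.* Let $M$ be a self-adjoint block operator with spectrum in a fixed compact subset of $(0,\infty)$. Suppose that its blocks are bounded by a fixed summable sequence in the time lag. Approximate $1/y$ by a polynomial, as in Demko, Moss and Smith (1984), and drop the distant blocks of $M$.

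This gives a self-adjoint banded operator $M'$ with $\|M^{-1}-M'\|_{\rm op}\le\varepsilon$. Its band width depends only on $\varepsilon$ and the fixed bounds. Hence

$$\langle y,M^{-1}y\rangle\le\sum_\nu\langle y_\nu,(M^{-1})_{\nu\nu}y_\nu\rangle+2\varepsilon\|y\|^2+\sum_{\nu\ne\nu'}\langle y_\nu,M'_{\nu\nu'}y_{\nu'}\rangle.\tag{12}$$

*Constant $n$.* Set $G=0$. Let $\Sigma$ be the covariance operator of $(W_{it})_{i\le n,\,t\in\mathbb Z}$ given the design. It satisfies $\sigma^2\mathrm{Id}\preceq\Sigma\preceq C\,\mathrm{Id}$. Put

$$\iota(x,z)=\mathbb E\{(\Sigma^{-1})_{10,10}\mid X_{10}=x,Z_0=z\},\qquad s_*=(\iota f)^{-1/2}.$$

The variable $V=(\Sigma^{-1}W)_{10}/\iota(X_{10},Z_0)$ is a mean-square limit of variables admissible in (2). It has $\mathbb E(V^2\mid X_{10},Z_0)=1/\iota$. Thus $\|s_*\|^2\ge Q_1(n)$. Choose a smooth $s$ with $\|s\|_\infty\le\|s_*\|_\infty$ and $\|s-s_*\|\le\varepsilon$.

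After padding $\boldsymbol\mu$ with zeros, $\boldsymbol\mu^\top\Sigma_T^{-1}\boldsymbol\mu\le\boldsymbol\mu^\top\Sigma^{-1}\boldsymbol\mu$. Apply (12) with $\nu=(i,t)$ and take expectations:

$$\xi^\top(\mathbb E\mathcal J)\xi\le\iint s^2f(\iota+2\varepsilon)p_1^2+\iiint H_0(x,x',z)\,p_1(x,z)p_1(x',z)+\langle p_1\otimes p_1,H_1\rangle.$$

The kernels $H_0$ and $H_1$ are bounded uniformly in $T$.

The first term is at most $|\xi|^2+\iint|s^2f(\iota+2\varepsilon)-1|\,p_1^2$. The added quadratic form has trace at most $C\varepsilon JK$, with $C$ independent of $\varepsilon$.

The matrices of the other two terms have squared Frobenius norms $O(K)$ and $O(1)$, by Bessel's inequality. Their dimension is $O(JK)$, so their trace norms are $o(JK)$. Replace each matrix by its absolute value and take $\varepsilon$ small. This proves the lemma for constant $n$.

*Growing $n$: splitting the information.* By stationarity, identify every $\mathcal H_t$ with $\mathcal H_0$. Let $\mathcal H(z)\subset\mathcal H_0$ be the closed span of the variables $P_0(x,z)$, $x\in[0,1]$.

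On $\bigoplus_t\mathcal H(Z_t)$, let $\mathsf R$ be the operator whose quadratic form is the variance of the sum of the components, each placed at its own day. By A-LB(iii), $\mathsf R$ meets the conditions for (12), uniformly in $\mathbf Z$.

Write $\mu_1,\mu_2$ for the two terms of (11). Suppose that $\mu_2(x,Z_t)=\langle P_0(x,Z_t),y_t\rangle_{\mathcal H_0}$ with $y_t\in\mathcal H(Z_t)$, and set $y_t=0$ outside $1,\dots,T$.

For a vector $\mathbf u=(u_{it})$, put $\tilde y_t=\sum_iu_{it}P_0(X_{it},Z_t)$. Then

$$\mathbf u^\top\boldsymbol\mu=\mathbf u^\top\boldsymbol\mu_1+\langle\tilde y,y\rangle,\qquad \mathbf u^\top\Sigma_T\mathbf u=\sigma^2|\mathbf u|^2+\langle\tilde y,\mathsf R\tilde y\rangle.$$

The Cauchy–Schwarz inequality and maximization over $\mathbf u$ give

$$\boldsymbol\mu^\top\Sigma_T^{-1}\boldsymbol\mu\le\sigma^{-2}|\boldsymbol\mu_1|^2+\langle y,\mathsf R^{-1}y\rangle.\tag{13}$$

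There is no cross term, which is what yields the exact constant in the critical regime. The first term is handled as before, with $\iota=\sigma^{-2}$ and no kernels.

*Growing $n$: the choice of $G$.* Define

$$\mathsf A(z)=\mathbb E\{(\mathsf R^{-1})_{00}\mid Z_0=z\},\qquad \gamma^*(x,z)=\langle P_0(x,z),\mathsf A(z)^{-1}P_0(x,z)\rangle_{\mathcal H_0}.$$

The operator $\mathsf A(z)$ on $\mathcal H(z)$ and its inverse are uniformly bounded. We claim that

$$\iint\gamma^*/f_Z\ge Q_2.\tag{14}$$

To see this, place the components $(\mathsf R^{-1})_{u0}\mathsf A(Z_0)^{-1}P_0(x,Z_0)$ at their days $u$, and let $V(x)$ be their sum. Then $\mathbb E\{V(x)^2\mid Z_0\}=\gamma^*(x,Z_0)$.

Each component is a mean-square limit of finite sums of variables $b\,U_u(y)$. Averaging the day-zero component over the other covariates gives $U_0(x)$. Its difference from $U_0(x)$ can therefore be approximated with centered coefficients. Hence $U_0(x)-V(x)\in\mathcal N$, which proves (14).

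For $l,l'\le d$, put

$$\zeta_l(z)=\int\phi_l(x')P_0(x',z)\,dx',\qquad g_l(x,z)=\int\gamma(x,x',z)\phi_l(x')\,dx',$$

and $I_{ll'}(z)=\langle\zeta_l(z),\mathsf A(z)\zeta_{l'}(z)\rangle_{\mathcal H_0}$. Note that $g_l(x,z)=\langle P_0(x,z),\zeta_l(z)\rangle_{\mathcal H_0}$. The variables $\zeta_l(z)$, $l\ge1$, span a dense subspace of $\mathcal H(z)$. So, as $d\to\infty$,

$$g^\top(I+d^{-1}\mathrm{Id})^{-1}g=\sup_{u\in\mathbb R^d}\{2u^\top g-u^\top Iu-|u|^2/d\}\ \uparrow\ \gamma^*.$$

Let $A_*=\{f_Z(I+d^{-1}\mathrm{Id})\}^{-1/2}$. By (14) and monotone convergence, we can fix $d$ so that $\|A_*g\|^2>(1-\delta/2)Q_2$.

Choose a smooth symmetric matrix function $A(z)$ within $\varepsilon$ of $A_*$ in $L^2$, with the same uniform bound. Set $G=Ag$. It satisfies (a) by A-LB(ii), and the lower bound in (b) for small $\varepsilon$. Inequality (13) applies with $y_t=T^{-1/2}\zeta(Z_t)^\top A(Z_t)p_2(Z_t)$.

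By (12), for a kernel $H_2$ bounded uniformly in $T$,

$$\mathbb E\langle y,\mathsf R^{-1}y\rangle\le\int p_2^\top(f_ZAIA)p_2+C\varepsilon\|p_2\|^2+\langle p_2\otimes p_2,H_2\rangle.$$

We have $f_ZA_*IA_*\preceq\mathrm{Id}$. As before, the right side is at most $\|p_2\|^2$ plus a nonnegative form of trace at most $C\varepsilon K+O(\sqrt K)$. Neither $C$ nor the bound on $\|G\|_\infty$ depends on $\varepsilon$. Taking $\varepsilon$ small completes the proof. ∎

**The Bayes risk.** Following Pinsker (1980), give the coordinates of $\xi$ independent centered normal priors. Their variances are $(1-\delta)w_{jk}/a_{jk}$, with $j=0$ for the second term of (11).

Let $\Pi$ be the prior covariance and put $D=(\Pi^{-1}+\mathrm{Id})^{-1}$. The diagonal entries of $D$ lie between $(1-\delta)w_{jk}$ and $1$. Let $E=\operatorname{diag}(E_1,E_2)$. By convexity of the matrix inverse, the expected posterior covariance satisfies

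$$\mathbb E(\Pi^{-1}+\mathcal J)^{-1}\succeq(D^{-1}+E)^{-1}\succeq D-DED.$$

Let $\Phi$ be the map $\xi\mapsto\mu$. The Bayes risk is at least $\operatorname{tr}\{\Phi(D-DED)\Phi^*\}$. By Lemma S.4(c), $\operatorname{tr}(\Phi DED\Phi^*)\le\delta v$.

As $j,k\to\infty$, we have $\|s\,e_j\otimes e_k\|^2\to\|s\|^2$ and $\|Ge_k\|^2\to\|G\|^2$. The omitted indices, those with $a_{jk}<\delta$, make up a fraction $O(\delta^{1/\beta})$ of the sums for $\mathcal R$ in (10). The Bayes risk is therefore at least

$$\{(1-\delta)^2-C\delta^{1/\beta}-o(1)\}\mathcal R,\tag{15}$$

where $C$ does not depend on $\delta$.

**The prior concentrates on $\mathcal M$.** Recall that $\lambda\mathcal E(g)=h_X^{2\alpha}\|\partial_x^\alpha g\|^2+h_Z^{2\beta}\|\partial_z^\beta g\|^2$. In Leibniz's rule, each derivative that falls on $s$ or $G$ gains a factor $h_X$ or $h_Z$. Hence, as $j,k,T\to\infty$,

$$\lambda\mathcal E(s\,e_j\otimes e_k)=a_{jk}^2\|s\|^2+o(1),\qquad \lambda\sum_l\mathcal E(G_le_k)=a_{0k}^2\|G\|^2+o(1).$$

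Both quantities are bounded over all indices in (11). By (10) and Lemma S.4(b), the prior mean of $\mathcal E(\mu)$ is at most $1-\delta+o(1)$.

Leibniz's rule also gives $\mathcal E(\mu)\le C|\xi|^2/(\lambda T)$. The prior variances are at most $1/\delta$, and $\lambda T$ grows polynomially by (9). Gaussian concentration for the seminorm $\mathcal E^{1/2}$ yields $\mathbb P\{\mathcal E(\mu)>1\}\le\exp(-T^{c})$ for some $c>0$ and large $T$.

Next, $p_1/\sqrt{Tn}$ and the coordinates of $p_2/\sqrt T$ are Gaussian trigonometric polynomials of degree at most $T$. Their pointwise variances are $O(v)$. Each supremum is at most twice the maximum over a grid of $O(T^2)$ points. A union bound gives $\mathbb P(\|\mu\|_\infty>B)\le\exp(-T^c)$, after reducing $c$ if necessary.

Finally, truncating an estimator to $[-B,B]$ does not increase its risk on $\mathcal M$. For a truncated estimator, the event $\mu\notin\mathcal M$ contributes at most $C\,\mathbb P(\mu\notin\mathcal M)^{1/2}=o(\mathcal R)$ to its average risk under the prior. Thus (15) also bounds the minimax risk over $\mathcal M$ from below. Let $\delta\to0$ and combine with part (i). ∎
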